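\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Claim}{Claim}
\newcommand{\arc}{\operatorname{arc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Quantum advantage in almost any multiplayer XOR game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ambainis et al.\ showed that quantum strategies beat classical ones by a constant factor in almost any 2-player XOR game. We extend this to any fixed number of players and show that, for commuting-operator strategies and at least 9 players, the advantage is unbounded.

More precisely, consider a $k$-player XOR game with $n$ questions per player, uniformly distributed questions and independent uniformly random winning parities. Let $k$ be fixed and $n\to\infty$. For $k\geq 9$, with probability $1-o(1)$, the commuting-operator bias is $\Omega_k(n^{(k-8)/16})$ times the classical bias. The exponent is optimal up to an absolute constant factor. We do not know whether finite-dimensional strategies can achieve such a gap. For them we show that, for every $k\geq 3$, a single GHZ state gives a ratio of at least $1.05$, and at least $\Omega(\sqrt{\log k})$, with probability $1-o(1)$.
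\end{abstract}

\section{Introduction}

Non-local games measure how far quantum correlations go beyond classical ones. In the CHSH game \cite{CHSH}, two players who cannot communicate each receive a random bit and each return a bit. They win if the parity of the answers is the product of the questions. Classical players win with probability at most $0.75$, and entangled players can reach $0.85...$.

This is an example of an XOR game, in which only the parity of the answers matters. The {\em value} (or bias) of a strategy is its winning probability minus its losing probability. With two players, the quantum value exceeds the classical value by at most a constant factor \cite{T}. With three or more players the ratio can be arbitrarily large \cite{PG,BV}, but the games that show this are built around a chosen entangled state. Is a large advantage a feature of such special games, or does a typical game have it?

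Ambainis et al.\ \cite{A} studied typical games for two players. They chose the winning parity for each of the $n^2$ question pairs independently at random. They proved that, with probability $1-o(1)$, the ratio of the quantum and classical values lies between $1.2011...$ and $1.5638...$, up to $o(1)$ terms.

We study the same distribution on games with $k$ players and $n$ questions per player. There are two standard definitions of the quantum value. In the {\em entangled value} $\Delta_q$, the players act on different factors of a finite-dimensional tensor product. In the {\em commuting-operator value} $\Delta_{co}$, they make commuting measurements on one Hilbert space, which may be infinite-dimensional. These agree for 2-player XOR games \cite{T}, so both extend the quantity studied in \cite{A}. Let $\Delta_{cl}$ be the classical value. For fixed $k\geq 3$ and $n\to\infty$, we show that the following hold with probability $1-o(1)$.
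\begin{itemize}
\item
For commuting-operator strategies,
\begin{equation}
\label{eq:main}
\frac{n^{(k-8)/16}}{32\cdot 4^k\sqrt{2k}}\ \leq\ \frac{\Delta_{co}}{\Delta_{cl}}\ \leq\ 8\,n^{(k+1)/4}.
\end{equation}
\item
For finite-dimensional strategies, already with one qubit per player,
\begin{equation}
\label{eq:main2}
\frac{\Delta_{q}}{\Delta_{cl}}\ \geq\ \max\left\{1.05,\ \frac12\sqrt{\log_2\lceil k/4\rceil}-o(1)\right\}.
\end{equation}
\end{itemize}
The lower bound in (\ref{eq:main}) is our main result. For $k\geq 9$, it gives a polynomially large commuting-operator advantage in almost every game. The bounds (\ref{eq:main}) also hold when $k$ grows, so for fixed $n>2^{32}$ this advantage is exponential in the number of players. We do not prove an unbounded advantage for $3\leq k\leq 8$, or for $\Delta_q$ with fixed $k$.

The 2-player proof relies on Tsirelson's description of strategies by unit vectors, which is not available for $k\geq 3$. In its place, we prove that a tensor is a commuting-operator correlation whenever all its flattenings have small enough operator norm (Theorem \ref{thm:realize}). We start with free semicircular operators for each player. We then change the inner product by a sum of tensor networks, keeping only the networks with no dense part. The main difficulty is to show that the new inner product is positive.

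{\bf Related work.}
Random constructions of Bell inequalities are surveyed in \cite{Pal}. Gonz\'alez-Guill\'en et al.\ \cite{GG} treat the dual question about random bipartite correlations. The leading constant of $\Delta_{cl}$ is the ground state energy of a multi-species spin glass, whose free energy was recently identified by Chen, Issa and Mourrat \cite{CIM}. This addresses the constant that \cite{A} left open for two players. It gives no information about quantum strategies, and we do not use it.

The closest multiplayer result is by Ambainis and Iraids \cite{AI}. They found an advantage of order $\sqrt{\log k}$ for random {\em symmetric} games with binary questions. They noted that random non-symmetric games remained open and that little was known for larger question sets. The papers \cite{WHKN,WHZ} ask when sparse random XOR games can be won with certainty. For fixed $k$, GHZ states give only a bounded ratio in any XOR game \cite{PG,BBLV}, so they cannot yield (\ref{eq:main}).

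Our construction borrows several ideas. The Fock space operators and their Wick formula are standard in free probability \cite{VDN,BKS}. Summing over words with little cancellation is modelled on Haagerup's positive definite functions on free groups \cite{H}. Factoring a moment matrix into left, middle and right parts comes from sum-of-squares lower bounds \cite{BHK}; see \cite{BGL} for such bounds on random tensors. Those bounds need positivity only up to a limited degree, while a strategy needs it in all degrees. We obtain an exact factorization with the cluster method of Goulden and Jackson \cite{GJ}.

\section{Technical preliminaries}

Let $[n]=\{1,\ldots,n\}$. We assume $n\geq 2$ and $k\geq 3$ throughout.

A game is given by signs $A_I\in\{-1,1\}$ indexed by $I=(i_1,\ldots,i_k)\in[n]^k$. The referee picks $I$ uniformly and sends $i_p$ to player $p$. Each player answers with a sign, and they win if the product of the answers is $A_I$. In a {\em random game}, the $A_I$ are independent and uniform.

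A {\em commuting-operator strategy} consists of a unit vector $\psi$ in a Hilbert space and self-adjoint operators $X^p_i$ with $\|X^p_i\|\leq 1$, such that $X^p_i$ and $X^q_j$ commute when $p\neq q$. On question $i$, player $p$ performs the measurement $\{(1\pm X^p_i)/2\}$. The value of the strategy is
\begin{equation}
\label{eq:value}
\frac{1}{n^k}\sum_I A_I\,\langle\psi,X^1_{i_1}\cdots X^k_{i_k}\psi\rangle .
\end{equation}
The supremum of (\ref{eq:value}) is $\Delta_{co}$. We get $\Delta_q$ by requiring that $X^p_i$ acts on the $p^{\rm th}$ factor of a finite-dimensional tensor product, and $\Delta_{cl}$ by requiring $X^p_i=\pm1$. Thus $\Delta_{cl}\leq\Delta_q\leq\Delta_{co}$.

For a real tensor $t=(t_I)$ and $U\subseteq[k]$, the {\em flattening} $t^U$ is the matrix with entries $t_I$, rows indexed by $(i_p)_{p\in U}$ and columns indexed by $(i_p)_{p\notin U}$. We put
\[ b(U)=\min\{|U|,\,k-|U|\}. \]

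\begin{Lemma}
\label{lem:flat}
With probability at least $1-\exp(-n^{k/2})$, a random game satisfies $\|A^U\|\leq 8n^{(k-b(U))/2}$ for all $U\subseteq[k]$.
\end{Lemma}

\begin{proof}
Both dimensions of $A^U$ are at most $N=n^{k-b(U)}$. The two unit spheres have $\frac14$-nets of size at most $9^N$, and $\|A^U\|\leq 2\max\langle x,A^Uy\rangle$ over these nets. By Hoeffding's inequality, the maximum exceeds $4\sqrt N$ with probability at most $9^{2N}e^{-8N}\leq e^{-3N}$. Finally, $N\geq n^{k/2}$ and there are $2^k\leq\exp(n^{k/2})$ sets $U$.
\end{proof}

We will use the usual matching in a string of brackets. A matched pair is called an {\em arc}. The following facts are elementary.
\begin{enumerate}
\item[(B1)] The arcs of an interval, viewed as a string of its own, are the arcs of the whole string that have both ends in the interval.
\item[(B2)] The unmatched brackets lie under no arc, and the closing ones precede the opening ones. Replacing them by any other pattern $)\cdots)(\cdots($ of the same length does not change the arcs.
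\item[(B3)] A family of disjoint pairs, each made of an opening bracket and a later closing bracket, has at most as many members as there are arcs.
\end{enumerate}
For (B3), cut the string after its last unmatched closing bracket, or at the start if there is none. Every pair has an opening bracket before the cut or a closing bracket after it. The number of such brackets equals the number of arcs.

\section{Commuting-operator upper and lower bound}

\begin{Theorem}
\label{thm:co}
For a random $k$-player XOR game with $n$ questions per player,
\[ \frac{n^{-7k/16}}{32\cdot 4^k}\ \leq\ \Delta_{co}\ \leq\ 8\,n^{-\lfloor k/2\rfloor/2} \]
with probability at least $1-\exp(-n^{k/2})$.
\end{Theorem}

The lower bound follows from a statement that involves no randomness.

\begin{Theorem}[Realizing a tensor]
\label{thm:realize}
Let $t$ be a real tensor on $[n]^k$ with
\[ \|t^U\|\leq 2^{-k-2}\,n^{k/16-b(U)/2}\quad\mbox{for all }U\subseteq[k]. \]
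Then some commuting-operator strategy satisfies $\langle\psi,X^1_{i_1}\cdots X^k_{i_k}\psi\rangle=2^{-k}t_I$ for all $I$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:co}]
Assume the conclusion of Lemma \ref{lem:flat}. For the upper bound, take $|U|=\lfloor k/2\rfloor$. The correlation in (\ref{eq:value}) is the inner product of $\prod_{p\in U}X^p_{i_p}\psi$ and $\prod_{p\notin U}X^p_{i_p}\psi$. These vectors have norm at most 1, so (\ref{eq:value}) is at most $n^{-k}\|A^U\|n^{k/2}\leq 8n^{-|U|/2}$.

For the lower bound, Theorem \ref{thm:realize} applies to $t=2^{-k-5}n^{-7k/16}A$. Since $A_I^2=1$, the resulting strategy has value $2^{-2k-5}n^{-7k/16}$.
\end{proof}

The rest of this section proves Theorem \ref{thm:realize}.

\subsection{Operators and words}

Let $\mathcal F$ be the Hilbert space with an orthonormal basis $e_w$ indexed by the finite strings $w$ over $[n]$, including the empty string. Define $\ell_ie_w=e_{iw}$ and $r_ie_w=e_{wi}$. Then $r_i^*r_j=\delta_{ij}$. If $P$ is the projection onto the empty string, then $[\ell_i,r_j]=0$, $[\ell_i^*,r_j]=\delta_{ij}P$ and $[\ell_i,r_j^*]=-\delta_{ij}P$. Hence
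\begin{equation}
\label{eq:comm}
[\ell_i+\ell_i^*,\ r_j+r_j^*]=0 .
\end{equation}

We work in $\mathcal F^{\otimes k}$. Let $s^p_i$ be $\ell_i+\ell_i^*$ acting on the $p^{\rm th}$ factor, so $\|s^p_i\|\leq 2$. Let $\mathcal D$ be the set of finite linear combinations of basis vectors, and let $\Omega$ be the basis vector with $k$ empty strings. The {\em degree} of $x\in\mathcal D$ is the largest total length of the $k$ strings in a basis vector occurring in $x$.

For $U\subseteq[k]$, define
\[ H_U=\sum_I t_I\ \bigotimes_{p=1}^k
\begin{cases} r_{i_p}&\mbox{if }p\in U,\\ r_{i_p}^*&\mbox{if }p\notin U.\end{cases} \]
The operators $\bigotimes_{p\in U}r_{i_p}$ are isometries with orthogonal ranges, so the row formed by them has norm 1. The same holds for the complement of $U$. Since $H_U$ is the product of the first row, the matrix $t^U\otimes 1$ and the adjoint of the second row, we have $\|H_U\|\leq\|t^U\|$.

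A {\em word} is a sequence $\omega=U_1\cdots U_m$ of subsets of $[k]$, called {\em letters}. Its length is $|\omega|=m$ and its {\em weight} is $b(\omega)=\sum_jb(U_j)$. We put $H_\omega=H_{U_m}\cdots H_{U_1}$, so that the first letter acts first. The {\em mirror image} $\omega^*$ is obtained by reversing $\omega$ and complementing each letter. We have $H_{\omega^*}=H_\omega^*$.

We call $\omega$ {\em heavy} if $b(\omega)\geq k|\omega|/8$. By the assumption on $t$,
\begin{equation}
\label{eq:heavy}
\|H_\omega\|\leq 2^{-(k+2)|\omega|}\quad\mbox{for heavy }\omega .
\end{equation}

A word gives each player $p$ a string of brackets: the $j^{\rm th}$ bracket is opening if $p\in U_j$ and closing otherwise. Let $\arc(\omega)$ be the total number of arcs in these $k$ strings. An interval $F$ of $\omega$ is {\em dense} if $\arc(F)>k|F|/4$. The word $\omega$ is {\em sparse} if it has no dense interval. Sparseness depends only on the arcs and is preserved by mirroring. A sparse word of length $m$ has at least $km/2$ unmatched brackets.

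When we expand $H_\omega$, the relation $r_i^*r_j=\delta_{ij}$ turns every arc into a Kronecker delta. By (B2), what remains in each tensor factor has the form
\begin{equation}
\label{eq:normal}
r_{j_a}\cdots r_{j_{q+1}}\,r^*_{j_q}\cdots r^*_{j_1},
\end{equation}
where $j_1,\ldots,j_a$ are the indices at the unmatched brackets, the first $q$ of which are closing. Therefore $H_\omega y=0$ if $\omega$ has more than $\deg y$ unmatched closing brackets. Likewise, $H_\omega^*x=0$ if it has more than $\deg x$ unmatched opening brackets.

\subsection{A new inner product}

Let $S_m$ be the sum of $H_\omega$ over the sparse words of length $m$, with $S_0=1$. Each $S_m$ is bounded and self-adjoint. For $x,y\in\mathcal D$, define
\[ \langle x,y\rangle_t=\sum_{m\geq 0}\langle x,S_my\rangle . \]
Only terms with $km/2\leq\deg x+\deg y$ can be nonzero, so this is a well-defined Hermitian form.

\begin{Lemma}
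\label{lem:sym}
For all $x,y\in\mathcal D$, we have $\langle s^p_ix,y\rangle_t=\langle x,s^p_iy\rangle_t$.
\end{Lemma}

\begin{proof}
We show that $S_m$ commutes with $s^p_i$. Group the sparse words of length $m$ according to the arcs of each player. By (B2), the words in one group are obtained by choosing $q\in\{0,\ldots,a\}$ in (\ref{eq:normal}) independently for each player. So the sum over a group is a linear combination of tensor products of the operators
\[ W(j_1,\ldots,j_a)=\sum_{q=0}^a r_{j_a}\cdots r_{j_{q+1}}\,r^*_{j_q}\cdots r^*_{j_1}. \]
We have $W()=1$, $W(j)=r_j+r_j^*$ and, for $a\geq2$,
\[ W(j_1,\ldots,j_a)=(r_{j_a}+r_{j_a}^*)\,W(j_1,\ldots,j_{a-1})-\delta_{j_aj_{a-1}}W(j_1,\ldots,j_{a-2}). \]
Thus each $W$ is a polynomial in the operators $r_j+r_j^*$, and (\ref{eq:comm}) applies.
\end{proof}

To prove positivity, we factor the sum of all sparse words. Call a letter $U$ {\em rising} if $|U|>k/2$, {\em falling} if $|U|<k/2$ and {\em level} if $|U|=k/2$. The {\em majority matching} of a word treats rising letters as opening brackets and falling letters as closing brackets, and ignores level letters. Let $\mathcal K$ be the set of sparse words, including the empty word, in which every rising letter is matched.

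\begin{Lemma}[Factorization]
\label{lem:factor}
In the ring of formal series of words, with concatenation as the product,
\[ \sum_{\omega\ \rm sparse}\omega=\Big(\sum_{\alpha\in\mathcal K}\alpha\Big)\Big(1+\sum_\gamma M_\gamma\,\gamma\Big)\Big(\sum_{\beta\in\mathcal K}\beta^*\Big), \]
where $\gamma$ ranges over nonempty heavy words and the $M_\gamma$ are integers with $|M_\gamma|\leq 2^{|\gamma|}$.
\end{Lemma}

The proof is given in Appendix \ref{sec:factor}.

\begin{Lemma}
\label{lem:pos}
For all $x\in\mathcal D$, we have $\langle x,x\rangle_t\geq 0$.
\end{Lemma}

\begin{proof}
There are $2^{km}$ words of length $m$. By (\ref{eq:heavy}),
\begin{equation}
\label{eq:M}
\sum_\gamma|M_\gamma|\,\|H_\gamma\|\leq\sum_{m\geq1}2^{km}\,2^m\,2^{-(k+2)m}=1 .
\end{equation}

Let $d=\deg x$, and let $\alpha\in\mathcal K$ be a word of length $m$ with $H_\alpha x\neq0$. It has at most $km/4$ matched and at most $d$ unmatched closing brackets. At least $m/2$ of its letters are falling or level, since each rising letter is matched to a falling one. For such a letter, $b(U)$ is $k$ minus the number of its closing brackets. Hence
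\[ b(\alpha)\geq km/2-km/4-d, \]
and $\alpha$ is heavy if $m\geq 8d/k$. By (\ref{eq:heavy}), the series $y=\sum_{\alpha\in\mathcal K}H_\alpha x$ converges absolutely.

We have $\langle x,H_{\alpha\gamma\beta^*}x\rangle=\langle H_\beta x,H_\gamma H_\alpha x\rangle$. The sum of these terms with coefficients $M_\gamma$ converges absolutely, so we may collect the terms with the same word $\alpha\gamma\beta^*$. Lemma \ref{lem:factor} gives
\[ \langle x,x\rangle_t=\|y\|^2+\sum_\gamma M_\gamma\langle y,H_\gamma y\rangle . \]
The left side is real, and by (\ref{eq:M}) the last sum has absolute value at most $\|y\|^2$.
\end{proof}

\subsection{The strategy}

We first check that $s=s^p_i$ remains bounded in the new inner product. Fix $x\in\mathcal D$ of degree $d$ and let $a_q=\langle s^qx,s^qx\rangle_t=\langle x,s^{2q}x\rangle_t$. The operator $s$ changes only the string of player $p$. A sparse word of length $m$ has at least $km/2-m\geq m/2$ unmatched brackets that belong to the other players. So only $m\leq 4d$ contributes to $\langle x,s^{2q}x\rangle_t$, whatever $q$ is. It follows that $a_q\leq C\,4^q$, with $C$ independent of $q$.

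By Lemma \ref{lem:pos} and the Cauchy--Schwarz inequality, $a_q^2\leq a_0a_{2q}$. Iterating this gives $a_1^{q}\leq a_0^{q-1}a_q\leq a_0^{q-1}C\,4^q$ whenever $q\geq 2$ is a power of 2. Taking $q^{\rm th}$ roots and letting $q\to\infty$, we get $a_1\leq 4a_0$.

Now take the quotient of $\mathcal D$ by the null vectors of $\langle\cdot,\cdot\rangle_t$ and complete it. On this Hilbert space, the operators $X^p_i=s^p_i/2$ are self-adjoint contractions, and those of different players commute. Let $\psi$ be the class of $\Omega$. It is a unit vector, because only $m=0$ contributes to $\langle\Omega,\Omega\rangle_t$. Finally,
\[ 2^k\langle\psi,X^1_{i_1}\cdots X^k_{i_k}\psi\rangle_t=\sum_{\omega\ \rm sparse}\langle\Omega,H_\omega(e_{i_1}\otimes\cdots\otimes e_{i_k})\rangle . \]
A word contributes only if each player has exactly one unmatched bracket and that bracket is closing. Its length $m$ is then odd, and $km/2\leq k$. So $m=1$, the only letter is the empty set, and the sum equals $t_I$. This proves Theorem \ref{thm:realize}. \qed

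\section{Finite-dimensional lower bound}

\begin{Theorem}
\label{thm:ghz}
Fix $k\geq3$ and let $g_k=\max\{1.75,\sqrt{\ln\lceil k/4\rceil}\}$. With probability $1-o(1)$ as $n\to\infty$, a random game has a strategy that uses one $k$-qubit GHZ state and has value at least
\[ (g_k-o(1))\sqrt{k/2}\ n^{-(k-1)/2}. \]
\end{Theorem}

\begin{proof}
We use the standard GHZ strategies (see, e.g., \cite{WW}). Let $z=(z^p_i)$ be complex numbers of modulus 1, and put $z_I=\prod_pz^p_{i_p}$. The players share $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ and measure $X^p_i=z^p_i|1\rangle\langle0|+\bar z^p_i|0\rangle\langle1|$. The value is $n^{-(k-1)/2}\Phi_A(z)$, where
\[ \Phi_A(z)=n^{-(k+1)/2}\sum_IA_I\re z_I . \]
Let $\Phi^*_A=\max_z\Phi_A(z)$. The following Gaussian version of the bound is proved in Appendix \ref{sec:gauss}.

\begin{Lemma}
\label{lem:gauss}
If $G$ has independent standard Gaussian entries, then $E[\Phi^*_G]\geq g_k\sqrt{k/2}-o(1)$.
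\end{Lemma}

We pass to signs by Lindeberg's method, as in \cite{Ch}. Fix $L\geq3$. The convex hull of the $L^{\rm th}$ roots of unity contains the disc of radius $\cos(\pi/L)$. By multilinearity, the maximum of $\Phi_G$ over $z$ with entries among these roots is at least $\cos^k(\pi/L)\,\Phi_G^*$.

Let $\theta=n^{5/4}$ and $\Psi(G)=\theta^{-1}\ln\sum_z e^{\theta\Phi_G(z)}$, with the sum over these $L^{kn}$ points. Then $\Psi$ differs from the maximum over these points by at most $kn\ln L/\theta=o(1)$. Its third derivative in any one entry is $O(\theta^2n^{-3(k+1)/2})$. Gaussians and signs have the same first two moments. By Taylor's formula, replacing the $n^k$ entries one at a time therefore changes $E[\Psi]$ by $O(\theta^2n^{-(k+3)/2})=o(1)$. As $L$ is arbitrary, $E[\Phi^*_A]\geq g_k\sqrt{k/2}-o(1)$.

Changing one sign changes $\Phi_A^*$ by at most $2n^{-(k+1)/2}$. By the bounded differences inequality, $\Phi^*_A$ is within $n^{-1/4}$ of its mean with probability $1-o(1)$.
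\end{proof}

\section{Classical upper and lower bound}

Standard estimates suffice here. The upper bound is the argument of \cite{A}, applied to $k$ players.

\begin{Theorem}
\label{thm:cl}
Every game has $\Delta_{cl}\geq n^{-k/2}$. For any $\delta>0$, a random game satisfies
\[ \Delta_{cl}\leq\sqrt{2k(\ln2+\delta)}\ n^{-(k-1)/2} \]
with probability at least $1-e^{-\delta kn}$.
\end{Theorem}

\begin{proof}
For uniformly random answers $x^p_i=\pm1$, the sum $\sum_IA_I\prod_px^p_{i_p}$ is symmetric and has second moment $n^k$. This gives the lower bound. For fixed answers and a random game, it is a sum of $n^k$ independent signs. By Hoeffding's inequality, it exceeds $\sqrt{2k(\ln2+\delta)}\,n^{(k+1)/2}$ with probability at most $2^{-kn}e^{-\delta kn}$. There are $2^{kn}$ choices of answers.
\end{proof}

\begin{Corollary}
For all $n\geq2$ and $k\geq3$, (\ref{eq:main}) holds with probability at least $1-\exp(-n^{k/2})-e^{-0.3kn}$. For fixed $k\geq3$ and $n\to\infty$, (\ref{eq:main2}) holds with probability $1-o(1)$.
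\end{Corollary}

\begin{proof}
For (\ref{eq:main}), combine Theorems \ref{thm:co} and \ref{thm:cl} with $\delta=1-\ln2$. For (\ref{eq:main2}), combine Theorems \ref{thm:ghz} and \ref{thm:cl} with $\delta=n^{-1/2}$. The ratio is then at least $g_k/(2\sqrt{\ln2})-o(1)$, and $1.75/(2\sqrt{\ln 2})=1.0509...$.
\end{proof}

\section{Conclusion}

We showed that almost every XOR game with a fixed number $k\geq3$ of players and many questions has a quantum advantage. For $k\geq9$ and commuting-operator strategies, the advantage is polynomial in $n$. The exact exponent is open, and so is the order of $\Delta_{co}$ for $3\leq k\leq8$.

The main remaining question is whether $\Delta_q/\Delta_{cl}$ is also unbounded for some fixed $k$. Every level of the semidefinite hierarchy of \cite{NPA} is an upper bound on $\Delta_{co}$. So, for $k\geq9$, that hierarchy cannot show that the ratio is bounded. If it is bounded for some $k\geq 9$, then almost every $k$-player XOR game separates the two models of quantum strategies by a polynomial factor.

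\appendix

\section{Factorization of sparse words}
\label{sec:factor}

This appendix proves Lemma \ref{lem:factor}.

\subsection{Pieces and clusters}

Cut a word at every gap between letters that lies under no pair of the majority matching. The resulting {\em pieces} are of three kinds:
\begin{itemize}
\item a {\em down step}, which is an unmatched falling letter;
\item an {\em up step}, which is an unmatched rising letter;
\item a {\em hill}, which is a single level letter or the interval spanned by an outermost matched pair.
\end{itemize}
All down steps precede all up steps. A run of consecutive pieces, viewed as a word of its own, has the same pieces. The set $\mathcal K$ consists of the sparse words with no up step.

A dense interval is {\em minimal} if none of its proper subintervals is dense. By (B1), this depends only on the letters in the interval. The key estimate is the following.

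\begin{Claim}
\label{cl:heavy}
Suppose that every hill of $\gamma$ is sparse and every step of $\gamma$ lies in a minimal dense interval of $\gamma$. Then $\gamma$ is heavy.
\end{Claim}

We first deduce the lemma. An interval {\em covers} a gap if it contains the letters on both sides of it. For a nonempty word $\gamma$ whose pieces are all sparse, put
\[ c(\gamma)=\sum_{\mathcal C}(-1)^{|\mathcal C|}. \]
The sum is over the sets $\mathcal C$ of minimal dense intervals of $\gamma$ that together cover every gap between consecutive pieces. Put $c(\gamma)=0$ if some piece is not sparse.

Different minimal dense intervals have different left ends, so $|c(\gamma)|\leq2^{|\gamma|}$. If $c(\gamma)\neq0$ and $\gamma$ is not a single step, then each step is next to a covered gap. In that case $\gamma$ is heavy by Claim \ref{cl:heavy}.

For every word $\omega$, we have
\begin{equation}
\label{eq:cluster}
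\mathbf 1[\omega\mbox{ is sparse}]=\sum c(\gamma_1)\cdots c(\gamma_h),
\end{equation}
where the sum is over the factorizations $\omega=\gamma_1\cdots\gamma_h$ that cut only between pieces. Indeed, both sides vanish if some piece is not sparse. Otherwise, write the left side as $\sum(-1)^{|\mathcal C|}$ over all sets $\mathcal C$ of minimal dense intervals of $\omega$. Grouping the sets $\mathcal C$ by the gaps between pieces that they leave uncovered gives the right side.

Split the formal series $\sum_\gamma c(\gamma)\gamma$ as $Z+D+D'+V$. Here $Z$ contains the words with no steps, $D$ those with down steps but no up steps, $D'$ those with up steps but no down steps, and $V$ those with both. A factorization cuts only between pieces if and only if no factor with an up step precedes a factor with a down step.

Summing (\ref{eq:cluster}) over the words with no up step, and then over those with no down step, gives
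\[ K:=\sum_{\alpha\in\mathcal K}\alpha=(1-Z-D)^{-1},\qquad K':=\sum_{\beta\in\mathcal K}\beta^*=(1-Z-D')^{-1}. \]
Now sum (\ref{eq:cluster}) over all words. A factorization has at most one factor from $V$, and those that have one contribute $KVK'$. Split each of the others after its last factor from $D$, or at the start if there is none. These contribute $(1+KD)K'=K(1-Z)K'$. Hence
\[ \sum_{\omega\ \rm sparse}\omega=K(1-Z+V)K'. \]
No word in $Z$ or $V$ is a single step, so all their words with nonzero coefficients are heavy. This proves Lemma \ref{lem:factor}.

\subsection{Proof of Claim \ref{cl:heavy}}

Let $R$ be the total length of the hills of $\gamma$. Write $b(\gamma)=b_{\rm hills}+b_{\rm steps}$.

Consider a hill $F$ with $u$ pairs in the majority matching and $v$ level letters, so $|F|=2u+v$. For a pair $(U,U')$, at least $|U|-|U'|=k-b(U)-b(U')$ players have an opening bracket at $U$ and a closing bracket at $U'$. Each level letter has weight $k/2$. By (B3),
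\[ \arc(F)\geq ku-(b(F)-kv/2)=k|F|/2-b(F). \]
Since $F$ is sparse, $b(F)\geq k|F|/4$. Therefore
\begin{equation}
\label{eq:hills}
R\leq 4b_{\rm hills}/k .
\end{equation}

It remains to count the steps. Cut $\gamma$ at a boundary of a piece as $\gamma^-\gamma^+$, with all down steps in $\gamma^-$ and all up steps in $\gamma^+$. Either part may be empty. In $\gamma^-$, form an auxiliary matching in which every letter of a hill is an opening bracket and every step is a closing bracket. Call a step {\em exposed} if it is left unmatched. Define the exposed steps of $\gamma^+$ in the same way, using its mirror image. At most $R$ steps are not exposed. So, if there are $e$ exposed steps,
\begin{equation}
\label{eq:length}
|\gamma|\leq 2R+e .
\end{equation}

We say that a player's arc from position $j$ to position $j'$ {\em spans} the positions $j,\ldots,j'$. Let $N$ be the number of arcs, over all players, that span an exposed step. We will show that
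\begin{equation}
\label{eq:N}
ke/4\leq N\leq 2b_{\rm steps}.
\end{equation}
Together with (\ref{eq:hills}) and (\ref{eq:length}), this gives $|\gamma|\leq 8b(\gamma)/k$, which is the claim.

{\bf Lower bound on $N$.}
List the minimal dense intervals $F_1,F_2,\ldots$ by increasing left end. None contains another, so their right ends increase too. Thus $F'_h=F_h\setminus(F_1\cup\cdots\cup F_{h-1})$ is a final segment of $F_h$. The sets $F'_h$ are disjoint and together contain all the steps.

Suppose that $F'_h$ contains $e_h\geq1$ exposed steps. Deleting them from $F_h$ leaves proper subintervals of total length $|F_h|-e_h$. By minimality, at most $k(|F_h|-e_h)/4$ arcs lie within one of these subintervals. As $F_h$ is dense, more than $ke_h/4$ of its arcs span a deleted step. The right ends of these arcs lie in $F'_h$, so no arc is counted for two values of $h$. Hence $N\geq ke/4$.

{\bf Upper bound on $N$.}
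Write $\gamma^-=\sigma_1U_1\sigma_2U_2\cdots\sigma_gU_g\,\sigma'$, where $U_1,\ldots,U_g$ are its exposed steps. Each $\sigma_h$ is completely matched in the auxiliary matching. So every suffix of $\sigma_h$ has at most as many hill letters as steps.

Fix a player $p$, and let $d_h$ be the number of steps in $\sigma_h$ that contain $p$. In any suffix of $\sigma_h$, the number of opening brackets of $p$ minus the number of its closing brackets is at most
\[ \#\{\mbox{hill letters}\}-\#\{\mbox{steps}\}+2d_h\leq 2d_h . \]
Therefore at most $2d_h$ opening brackets of $p$ are unmatched within $\sigma_h$.

An arc of $p$ that spans one of $U_1,\ldots,U_g$ starts either at such a bracket or at some $U_h$ that contains $p$. The number of these arcs is thus at most twice the number of down steps containing $p$. A down step $U$ has $b(U)=|U|$. Summing over $p$, the number of arcs that span an exposed down step is at most twice the weight of the down steps. The mirror argument gives the same bound for up steps. This proves (\ref{eq:N}). \qed

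\section{GHZ strategies for a Gaussian tensor}
\label{sec:gauss}

This appendix proves Lemma \ref{lem:gauss}. We find good phases by a second moment argument and improve them by one gradient step. Concentration turns a subexponential success probability into a bound on the mean, an idea due to Frieze \cite{F}. Throughout, $k$ is fixed and $f(\rho)=\rho/(1+\rho)$.

\subsection{Averages of random phases}

\begin{Claim}
\label{cl:rate}
Let $a^2=2.2$ or $a^2=\ln\lceil k/4\rceil$. Let $R_1,\ldots,R_k$ be independent, each the average of $n$ independent uniform points of the unit circle. Then
\[ E\exp\big(nka^2f(|R_1\cdots R_k|)\big)\leq e^{o(n)}. \]
\end{Claim}

\begin{proof}
Let $\Lambda(\lambda)=\ln\int_0^{2\pi}e^{\lambda\cos\phi}\frac{d\phi}{2\pi}$ and $\Lambda^*(r)=\sup_\lambda(\lambda r-\Lambda(\lambda))$. By Cram\'er's theorem in $\mathbb R^2$ and Varadhan's lemma \cite{DZ}, for every continuous $J$ on $[0,1]$,
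\begin{equation}
\label{eq:varadhan}
\frac1n\ln E\,e^{nJ(|R_1|)}\to\sup_{0\leq r\leq 1}(J(r)-\Lambda^*(r)).
\end{equation}

On $[0,\infty)$, the function $m=\Lambda'$ increases from 0 to 1, and $(\Lambda^*)'$ is its inverse. The modified Bessel equation for $e^\Lambda$ reads $(\lambda m)'=\lambda(1-m^2)$. As $m'\geq0$, it gives $m\leq\lambda(1-m^2)$.

Next, $u=\lambda/\sqrt{\lambda^2+4}$ satisfies $(\lambda u)'\geq\lambda(1-u^2)$, since this reduces to $(\sqrt{\lambda^2+4}-2)^2\geq0$. So $y=\lambda(u-m)$ satisfies $y(0)=0$ and $y'\geq-(u+m)y$, which implies $m\leq u$. Inverting the two bounds on $m$ gives
\[ (\Lambda^*)'(r)\geq\frac{2r}{\sqrt{1-r^2}},\qquad(\Lambda^*)'(r)\geq\frac{r}{1-r^2}. \]
Integrating, we see that $\Lambda^*$ is at least each of the polynomials
\[ J_1(r)=r^2+\frac{r^4}4+\frac{r^6}8,\qquad J_2(r)=\sum_{1\leq j\leq k/4}\frac{r^{2j}}{2j}. \]

The function $h(r)=J_1(r)(1+r^{-3})$ has $h(2/3)>2.208$, $|h'(2/3)|<0.11$ and $h''\geq2$. Hence $h\geq2.208-0.11^2/4>2.2$, and $J_1(r)\geq2.2f(r^3)\geq2.2f(r^k)$. For $j\leq k/4$, we have $f(r^k)\leq r^{k/2}/2\leq r^{2j}/2$. Hence $J_2(r)\geq f(r^k)\sum_{j\leq k/4}1/j\geq f(r^k)\ln\lceil k/4\rceil$.

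In both cases, $a^2f(r^k)\leq J(r)\leq\Lambda^*(r)$ for a polynomial $J$ with nonnegative coefficients. By the inequality of arithmetic and geometric means,
\[ ka^2f(|R_1\cdots R_k|)\leq kJ(|R_1\cdots R_k|^{1/k})\leq\sum_pJ(|R_p|). \]
The claim follows from independence and (\ref{eq:varadhan}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:gauss}}

Let $a\geq 0$ be as in Claim \ref{cl:rate}, fix $x\geq0$, and put
\[ \mu=a\sqrt{k/2},\qquad\tau=x\sqrt{2/k},\qquad\nu=(a+x)e^{-x^2/2}\sqrt{k/2}. \]
We show that $E[\Phi_G^*]\geq\nu-o(1)$. The lemma follows by taking $a^2=\ln\lceil k/4\rceil$ with $x=0$, and $a^2=2.2$ with $x=1/2$, since $(\sqrt{2.2}+\frac12)e^{-1/8}=1.7502...$.

Write $\Phi=\Phi_G$ and $R_p(z,z')=\frac1n\sum_iz^p_i\,\overline{z'^{\,p}_i}$. Then
\begin{equation}
\label{eq:cov}
2n\,E[\Phi(z)\Phi(z')]=\re\prod_pR_p(z,z')+\re\prod_pR_p(z,\bar z').
\end{equation}
Let $\mathcal Z$ be the set of $z$ with $|R_p(z,\bar z)|\leq n^{-1/3}$ for all $p$. By Chebyshev's inequality, it has uniform measure $1-o(1)$. All estimates below are uniform over $\mathcal Z$. For $z\in\mathcal Z$, the averages of $(\re z_I)^2$ and $(\im z_I)^2$ over $I$ are $\frac12+O(1/n)$.

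The gradient step from $z$ leads to the point $w$ given by
\[ w^p_i=z^p_i\,e^{-\ii\tau\xi^p_i},\qquad\xi^p_i=n^{-(k-1)/2}\sum_{I:\,i_p=i}G_I\im z_I . \]
Fix $\eta>0$. Let $\mathcal E_z$ be the event that $|\Phi(z)-\mu|\leq n^{-1/4}$ and $\Phi(w)\geq\nu-\eta$.

{\bf First moment.}
Let $P_z$ be the law of $G$ with the mean of each $G_I$ shifted to $2\mu n^{-(k-1)/2}\re z_I$. Under $P_z$, each $\xi^p_i$ has mean $o(1)$ and variance $\frac12+o(1)$, and covariances between different players are $O(1/n)$. So $Y_I=\sum_p\xi^p_{i_p}$ has mean $o(1)$ and variance $k/2+o(1)$. Its covariance with $G_I$ is $kn^{-(k-1)/2}\im z_I$. Gaussian integration by parts gives
\[ E_z\big[G_Ie^{-\ii\tau Y_I}\big]=n^{-(k-1)/2}\,(2\mu\re z_I-\ii\tau k\im z_I)\,(e^{-k\tau^2/4}+o(1)). \]
Multiplying by $z_I$, taking real parts and summing over $I$, we get
\[ E_z[\Phi(w)]=(\mu+\tau k/2)e^{-k\tau^2/4}+o(1)=\nu+o(1). \]

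Since $|\Phi(w)|\leq n^{-(k+1)/2}\sum_I|G_I|$, we have $E_z[\Phi(w)^2]=O(n^{k-1})$. The Cauchy--Schwarz inequality, applied to $(\Phi(w)-\nu+\eta)_+$, gives $P_z[\Phi(w)\geq\nu-\eta]=\Omega(n^{1-k})$. Also, under $P_z$, $\Phi(z)$ is Gaussian with mean $\mu+O(1/n)$ and variance at most $1/n$. It is therefore within $n^{-1/4}$ of $\mu$ except with probability $e^{-\Omega(\sqrt n)}$. Hence $P_z[\mathcal E_z]=\Omega(n^{1-k})$.

The density of $P_z$ with respect to the original law is $\exp(2\mu n\Phi(z)-\mu^2n+o(n))$. On $\mathcal E_z$ this is $e^{\mu^2n+o(n)}$, so
\begin{equation}
\label{eq:first}
\Pr[\mathcal E_z]\geq e^{-\mu^2n-o(n)} .
\end{equation}

{\bf Second moment.}
For $z,z'\in\mathcal Z$, put $\rho_1=\prod_p|R_p(z,z')|$ and $\rho_2=\prod_p|R_p(z,\bar z')|$. By (\ref{eq:cov}), the variance of $\Phi(z)+\Phi(z')$ is at most $(1+\rho_1+\rho_2+o(1))/n$. The Gaussian tail bound and $f(\rho_1+\rho_2)\leq f(\rho_1)+f(\rho_2)$ give
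\begin{equation}
\label{eq:second}
\Pr[\mathcal E_z\cap\mathcal E_{z'}]\leq\exp\big(-2\mu^2n+2\mu^2n(f(\rho_1)+f(\rho_2))+o(n)\big).
\end{equation}
If $\zeta,\zeta'$ are independent uniform points of the circle, then so are $\zeta\bar\zeta'$ and $\zeta\zeta'$. Thus, for uniform $z$ and $z'$, the variables $\rho_1$ and $\rho_2$ are independent, and Claim \ref{cl:rate} applies to each of them, with $2\mu^2=ka^2$.

Let $Q$ be the measure of the set of $z\in\mathcal Z$ for which $\mathcal E_z$ holds. Integrating (\ref{eq:first}) and (\ref{eq:second}) gives $E[Q]\geq e^{-\mu^2n-o(n)}$ and $E[Q^2]\leq e^{-2\mu^2n+o(n)}$. Therefore
\[ \Pr[\Phi_G^*\geq\nu-\eta]\geq\Pr[Q>0]\geq E[Q]^2/E[Q^2]\geq e^{-o(n)} . \]
Finally, $\Phi^*_G$ is an $n^{-1/2}$-Lipschitz function of $G$. By Gaussian concentration, it exceeds its mean by $\delta>0$ with probability at most $e^{-n\delta^2/2}$. Hence $E[\Phi_G^*]\geq\nu-\eta-o(1)$, and $\eta$ was arbitrary. \qed

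\end{document}
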